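# The Exact Price of Stragglers in Distributed Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server can evade stragglers by updating with the fastest workers and compensating for late gradients afterwards. Rounds become shorter but more of them are needed, and bounds that hide constants cannot tell which effect wins. We determine the price exactly for smooth strongly convex objectives with exact gradients and arbitrary non-IID data. For every asynchronous schedule in which a worker handles one request at a time, the minimax error equals the value of an explicit convex program, at every horizon. A linear compensation filter attains this value, and no randomized method improves on it. We then solve two models with overlapping requests in closed form. In particular, if $K$ of $N$ workers answer in each round and the others are one round late, the optimal contraction factor $\rho$ satisfies**

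$$\frac{K}{2\rho-\rho^2}+\frac{N-K}{2\rho^2-\rho^4}=\frac{NL}{L-\mu}.$$

**For ill-conditioned problems, lateness therefore multiplies the number of rounds by $\sqrt{4-3K/N}$. This determines the optimal straggler threshold.**

***Index Terms*—Straggler, Distributed Learning, Gradient Compensation, Exact Minimax Complexity**

## I. Introduction

In synchronous distributed learning, the slowest worker sets the length of every round. Keeping only the fastest $K$ gradients [2] removes this bottleneck, but can bias the result on non-IID data. Gradient coding [3] avoids the bias by replicating data. Live Gradient Compensation (LGC), introduced by Xu, Huang, Song and Lan [1], takes a third route: it proceeds with the fastest $K$ gradients and corrects the update when the others arrive one round later.

Xu et al. report time savings of about 35% and ask which $K$ best trades error against time. Their answer minimizes an upper bound for one algorithm. Settling the question for all algorithms requires an exact theory. Waiting two rounds per update already removes one-round lateness, so the whole benefit of compensation lies inside a factor of two.

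In this paper we give such a theory. As an example, suppose that three of ten workers are late in each round and that the problem is ill-conditioned. Waiting doubles the number of rounds. We show that the best possible factor is $\sqrt{1.9}\approx1.38$. Compensation thus pays off precisely when a round that waits for everyone is longer, by more than this factor, than a round that waits for seven workers.

To our knowledge, exact minimax errors were previously known for a single smooth function, possibly with a proximal term, but not for sums whose terms answer at different times. Our contributions are as follows:

- We determine the minimax error of every schedule in which each worker handles one request at a time. The result is an equality, valid for all horizons, numbers of workers and curvature bounds.
- We construct a linear method that attains this error with one gradient per request.
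- For overlapping requests with arbitrary fixed delays, we obtain the optimal rate from one scalar equation that is additive over the workers.
- We obtain the optimal rate in the arrival model of LGC, where the late set may change adversarially, and derive the optimal threshold.

These results concern strongly convex objectives and exact gradients. They do not cover the stochastic non-convex setting analyzed in [1].

## II. Related Work

Error–runtime tradeoffs for fastest-$K$ methods are studied in [1], [2], coded alternatives in [3], [4], and error feedback with delays in [5]. Delay-tolerant linear convergence is established in [6], [7]. Time complexities for unequal worker speeds are determined up to constants in [8]–[10]. For heterogeneous data and fixed speeds, their noise-free term contains the slowest worker's time. Heterogeneous network delays are treated in [11]. Gradient sliding [12] separates the complexities of two summands, again up to constants.

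The closest results concern one $L$-smooth, $\mu$-strongly convex function. The triple momentum method [13] has contraction factor $1-\sqrt{\mu/L}$. The method of Taylor and Drori [14] and the lower bound of Drori and Taylor [15] give the exact error at every horizon. Theorem 1 extends this pair of results to asynchronous sums. An exactly optimal method for a convex problem with a proximal term appears in [16]. Numerical synthesis of methods, including ones with dynamics in the gradient channel, is developed in [19].

We use several established ideas. Combining interpolation inequalities by duality comes from performance estimation [17], [18]. Recursively minimizing an indefinite quadratic form comes from Krein-space filtering [20] and is related to geometric descent [21]. Our hard functions are smoothed maxima in the spirit of [15], hidden by random rotations as in [22].

## III. The Proposed Compensation Filter

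### A. System Model

Worker $i$ holds a differentiable loss $F_i$ on $\mathbb R^d$. The goal is to find the minimizer $x_*$ of $F=\frac1N\sum_iF_i$, starting from $x_0=0$.

**Assumption 1.** *There are known numbers $\mu_i<L_i$ such that $F_i-\frac{\mu_i}2\|\cdot\|^2$ and $\frac{L_i}2\|\cdot\|^2-F_i$ are convex, and $\mu=\frac1N\sum_i\mu_i>0$.*

No similarity between workers is assumed, and individual losses may be non-convex. Put $L=\frac1N\sum_iL_i$, $\kappa=L/\mu$, and

$$\ell_i=\frac{L_i-\mu_i}N,\qquad f_i=\frac1N\Big(F_i-\frac{\mu_i}2\|\cdot\|^2\Big).$$

Then $f_i$ is convex and $\ell_i$-smooth, and $F=\sum_if_i+\frac\mu2\|\cdot\|^2$. Querying $F_i$ is equivalent to querying $f_i$.

Time is divided into rounds $1,\dots,T$, whose durations are irrelevant for now. A *schedule* lists the requests of each worker. Request $a$ is issued at the start of round $s_a$ and answered at the end of round $e_a\ge s_a$. We write $k\in a$ when $s_a\le k\le e_a$. Along the requests of one worker, $s_a$ increases strictly and $e_a$ does not decrease.

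A schedule is *serial* if no two requests of the same worker share a round. Serial schedules include arbitrary time-varying speeds, idle periods and partial participation.

A method chooses the points of a request from the replies already received, and outputs $\hat x$ after round $T$. It may randomize, use function values, and put any number of points in a request, provided this number is bounded independently of $d$. The minimax error of a schedule is

$$\mathcal E=\inf_{\text{methods}}\ \sup_{d,\,F_1,\dots,F_N}\frac{\mathbb E\|\hat x-x_*\|^2}{\|x_0-x_*\|^2}.$$

### B. Our Proposed Solution

Our method uses one point $y_a$ per request. For a fixed worker, whose index we suppress, write

$$g_a=\nabla f(y_a),\quad p_a=y_a-g_a/\ell,\qquad g_*=\nabla f(x_*),\quad p_*=x_*-g_*/\ell .$$

A *chain* is a nonempty increasing sequence $J=(a_1,\dots,a_n)$ of that worker's requests, preceded by the symbol $a_0=*$. The parameters of the method are a number $\lambda\ge0$ and weights $\omega_J\ge0$ on the chains of all workers.

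Let $\omega_{ba}$ be the total weight of the chains in which $b$ immediately precedes $a$, and let $A_a=\sum_b\omega_{ba}$. Requests with $A_a=0$ are ignored. Define

$$Q_k=\lambda\|x_*\|^2-\sum_i\ \sum_{a\text{ of }i:\ s_a\le k}\Big\langle g_a-g_{i,*},\ \sum_b\omega_{ba}(p_a-p_b)\Big\rangle. \tag{1}$$

The server substitutes $x_*=-\frac1\mu\sum_ig_{i,*}$ and all data it has seen. It then regards $Q_k$ as a quadratic function of the remaining unknowns: the vectors $g_{i,*}$ and the gradients that have not arrived. Hats denote values at a minimizer of this function.

**Algorithm 1: Compensation Filter**

For $k=1,\dots,T$:

1. Minimize $Q_{k-1}$ over the current unknowns.
2. For each request $a$ with $s_a=k$, send its worker the point
$$y_a=\frac{\hat g_*}{\ell}+\frac1{A_a}\sum_b\omega_{ba}\,\hat p_b. \tag{2}$$
3. Substitute the gradients that arrive in round $k$ into $Q_k$.

Finally, delete the terms of unanswered requests from $Q_T$, minimize, and output $\hat x=-\frac1\mu\sum_i\hat g_{i,*}$.

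The Hessian of $Q_k$ is a scalar matrix tensored with the identity, and it does not depend on the data. Step 1 therefore adds precomputable multiples of the prediction errors $g_a-\hat g_a$ to the previous estimates. As in LGC, a missing gradient is replaced by a prediction and corrected on arrival. Here the correction also reaches the predictions for all other workers, and each worker receives its own query point.

## IV. Theoretical Analysis

All proofs are collected in the Appendix.

### A. Preliminaries

Fix $k\le T+1$, a real number $\alpha_i$ for each worker, and a real number $\beta_a$ for each request. For a request $a$ of worker $i$, set

$$z_a=\begin{cases}\alpha_i,&e_a<k,\\ \beta_a,&k\in a\text{ and }k\le T,\\ 0,&\text{otherwise.}\end{cases}$$

With $z_*=1$, define

$$P_J=\sum_{j=1}^n z_{a_j}(z_{a_j}-z_{a_{j-1}}),\qquad H_k=\sum_i\ell_i\sum_{J\text{ of }i}\omega_JP_J .$$

The analysis of Algorithm 1 reduces to one scalar inequality per round.

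**Lemma 1.** *Let $\lambda'>0$. Suppose that for all $\beta$ and all $\alpha$ with $\sum_i\ell_i\alpha_i=-\mu$,*

$$\lambda+H_k\ge0\quad(1\le k\le T),\qquad \lambda+H_{T+1}\ge\lambda'. \tag{3}$$

*Then Algorithm 1 is well defined and $\|\hat x-x_*\|^2\le(\lambda/\lambda')\|x_*\|^2$.*

*Proof.* See Appendix A. □

### B. The Exact Error of Every Serial Schedule

For serial schedules, Lemma 1 loses nothing. Requests with $e_a>T$ give no information, so we remove them in this subsection.

**Theorem 1.** *Under Assumption 1, the minimax error $\mathcal E$ of a serial schedule equals the supremum of $\nu_{T+1}$ over positive probability vectors $(\nu_1,\dots,\nu_{T+1})$ and real numbers $\alpha_{i,k},\beta_{i,k}$ satisfying*

$$\sum_i\ell_i\alpha_{i,k}=-\mu\qquad(1\le k\le T+1) \tag{4}$$

*and, for every request $a$ of every worker $i$,*

$$\sum_{b>a}\Big[\sum_{k\in b}\nu_k\beta_{i,k}(\beta_{i,k}-\alpha_{i,k})\Big]_+\le\sum_{k\in a}\nu_k\beta_{i,k}(1-\beta_{i,k})+\sum_{k=e_a+1}^{T+1}\nu_k\alpha_{i,k}(1-\alpha_{i,k}). \tag{5}$$

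*Here $b$ ranges over the later requests of worker $i$. The program is convex in the variables $(\nu_k,\nu_k\alpha_{i,k},\nu_k\beta_{i,k})$. Algorithm 1, with weights given by Lagrange multipliers, attains $\mathcal E$.*

*Proof.* See Appendices B and C. □

**Remark 1.** In the worst case, each round uncovers one new direction, which carries a fraction $\nu_k$ of $\|x_*\|^2$. The fraction $\nu_{T+1}$ is never uncovered. Workers interact only through $\nu$ and (4). For $N=T=1$ the program gives $((L-\mu)/(L+\mu))^2$, the error of the best gradient step.

The optimal weights depend on the schedule. If requests may contain many points, advance knowledge is unnecessary: the server runs one copy of Algorithm 1 for each schedule consistent with the past.

### C. The Exact Rate with Overlapping Requests

In LGC, a straggler takes up the next request before its previous reply has been used. We therefore now issue a request to every worker in every round. Define

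$$\psi(r)=\frac{(1-r)^2}{r(2-r)}=\frac1{r(2-r)}-1,$$

which decreases from $\infty$ to $0$ on $(0,1]$.

**Theorem 2.** *Suppose that every request of worker $i$ has $e_a=s_a+\tau_i-1$. Let $\rho\in(0,1)$ be the unique solution of*

$$\sum_{i=1}^N(L_i-\mu_i)\,\psi(\rho^{\tau_i})=\sum_{i=1}^N\mu_i. \tag{6}$$

*Then, for every $T$,*

$$\rho^{2T}\le\mathcal E\le2\kappa\,\rho^{2T-4\tau_{\max}},$$

*and Algorithm 1 attains the upper bound.*

*Proof.* See Appendix E. □

With the weights used in the proof, the query (2) for $k>\tau_i$ is

$$y_{i,k}=(1-\rho^{2\tau_i})\,\hat x_*+\rho^{2\tau_i}\Big(y_{i,k-\tau_i}-\frac{g_{i,k-\tau_i}-\hat g_{i,*}}{\ell_i}\Big).$$

**Remark 2.** Equation (6) divides $\mu$ into shares $m_i=\ell_i\psi(\rho^{\tau_i})$, which satisfy $\rho^{\tau_i}=1-\sqrt{m_i/(\ell_i+m_i)}$. This is the optimal factor per sequential gradient for minimizing $f_i+\frac{m_i}2\|\cdot\|^2$ alone. The sum is therefore solved at exactly the rate of these separate problems, although their minimizers differ and their replies are never synchronized.

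We next let the stragglers change. In the *$K$-of-$N$ model*, at least $K$ requests of each round are answered in that round, and the others are answered in the next. An adversary chooses who is late. We take $\mu_i=\mu$ and $L_i=L$, and write $q=1-K/N$.

**Theorem 3.** *Let $\rho_K\in(0,1)$ solve*

$$(1-q)\,\psi(\rho)+q\,\psi(\rho^2)=\frac1{\kappa-1}. \tag{7}$$

*The minimax error in the $K$-of-$N$ model lies between $\rho_K^{2T}$ and $\kappa\rho_K^{2T-4}$. The upper bound needs one point per request if the late sets of the current and next rounds are announced. Without announcements, $\binom NK^2$ points per request suffice.*

*Proof.* See Appendix F. □

Thus a fixed set of stragglers is the worst case for the rate. The last method in Theorem 3 is impractical, but a method with a single point and no announcements comes very close.

**Proposition 1.** *In the $K$-of-$N$ model without announcements, Algorithm 1 with one point per request attains a contraction factor $e^{-\delta}$ with*

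$$\frac1{\delta^{2}}=(1+o(1))\,\kappa\Big(1+3q+\frac{3q(1-q)}{8+q}\Big)\qquad(\kappa\to\infty).$$

*In this limit it needs at most $\sqrt{25/24}<1.021$ times the optimal number of rounds.*

*Proof.* See Appendix G. □

### D. Selecting the Threshold K

Substituting $\psi(e^{-x})=x^2+O(x^3)$ in (6) and (7) gives the following.

**Corollary 1.** *Let $\mu_i=\mu$ and $L_i=L$. As first $\varepsilon\to0$ and then $\kappa\to\infty$, the optimal number of rounds for reducing the distance to $x_*$ by a factor $\varepsilon$ is*

$$(1+o(1))\sqrt{S\kappa}\,\ln(1/\varepsilon),$$

*where $S=\frac1N\sum_i\tau_i^2$ for fixed delays and $S=4-3K/N$ in the $K$-of-$N$ model.*

For example, one straggler with delay $\tau\le\sqrt N$ costs at most a factor $\sqrt2$, whereas waiting for it costs a factor $\tau$.

Suppose that a round which waits for $K$ workers lasts $\Delta_K$, and consider thresholds for which the remaining replies arrive within one more round. By Theorem 3, the best worst-case threshold at high accuracy minimizes $\Delta_K/\ln(1/\rho_K)$. As $\kappa\to\infty$, this rule becomes

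$$K^*=\arg\min_K\ \Delta_K\sqrt{4-3K/N}. \tag{8}$$

The rule in [1] involves the optimality gap, the smoothness constant and the gradient variances. Rule (8) involves only round lengths.

## V. Numerical Illustration

We evaluate the formulas for the timing parameters of [1]: $N=10$, and response times equal to $0.05$ plus an exponential variable of mean $0.02$. For illustration, $\Delta_K$ is the expected $K$-th order statistic, and late replies are assumed to be one round late. The table contains values of (7) and (8), not training experiments. Total times are relative to $K=10$.

| $K$ | $\Delta_K$ | $\rho_K$ for $\kappa=100$ | Total time, $\kappa=100$ | Total time, $\kappa\to\infty$ |
|---|---|---|---|---|
| 10 | 0.1086 | 0.9000 | 1 | 1 |
| 9 | 0.0886 | 0.9113 | 0.925 | 0.930 |
| 8 | 0.0786 | 0.9195 | 0.909 | 0.915 |
| 7 | 0.0719 | 0.9259 | 0.906 | 0.913 |
| 6 | 0.0669 | 0.9310 | 0.908 | 0.914 |
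| 5 | 0.0629 | 0.9352 | 0.911 | 0.916 |

The best of these thresholds is $K=7$, the value used in [1]. It shortens a round by 34%. After paying for the additional rounds, the best worst-case saving in this model is about 9%.

## VI. Conclusion

We determined the exact minimax error of every serial asynchronous schedule, and the exact optimal rate for fixed delays and for adversarial one-round lateness. One filter gives all the upper bounds. Two questions remain open: the exact finite-horizon error for overlapping requests, and whether one point per request attains $\rho_K$ without announcements.

## References

[1] J. Xu, S.-L. Huang, L. Song, and T. Lan, "Live gradient compensation for evading stragglers in distributed learning," in *IEEE INFOCOM*, 2021.

[2] S. Dutta, G. Joshi, S. Ghosh, P. Dube, and P. Nagpurkar, "Slow and stale gradients can win the race: Error-runtime trade-offs in distributed SGD," in *AISTATS*, 2018.

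[3] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *ICML*, 2017.

[4] X. Su and J. Li, "Pipelined gradient coding," *arXiv:2607.20739*, 2026.

[5] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: SGD with delayed gradients," *JMLR*, 2020.

[6] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," in *ALT*, 2020.

[7] K. Mishchenko, F. Iutzeler, and J. Malick, "A distributed flexible delay-tolerant proximal gradient algorithm," *SIAM J. Optim.*, 2020.

[8] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *NeurIPS*, 2023.

[9] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," *arXiv:2408.04929*, 2024.

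[10] A. Maranjyan and P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," *arXiv:2509.22860*, 2025.

[11] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," *arXiv:2106.03585*, 2021.

[12] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," *Comput. Optim. Appl.*, 2022.

[13] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, 2018.

[14] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," *Math. Program.*, 2023.

[15] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, 2022.

[16] U. Jang, S. Das Gupta, and E. K. Ryu, "Computer-assisted design of accelerated composite optimization methods: OptISTA," *arXiv:2305.15704*, 2023.

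[17] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, 2014.

[18] A. Taylor, J. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

[19] C. Scherer and C. Ebenbauer, "Convex synthesis of accelerated gradient algorithms," *SIAM J. Control Optim.*, 2021.

[20] B. Hassibi, A. H. Sayed, and T. Kailath, "Linear estimation in Krein spaces, Part I: Theory," *IEEE Trans. Automat. Contr.*, 1996.

[21] S. Bubeck, Y. T. Lee, and M. Singh, "A geometric alternative to Nesterov's accelerated gradient descent," *arXiv:1506.08187*, 2015.

[22] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NIPS*, 2016.

## APPENDIX

### A. Proof of Lemma 1

*Value at the true unknowns.* A convex $\ell$-smooth function satisfies

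$$f(y_b)\ge f(y_a)+\langle g_a,y_b-y_a\rangle+\frac{\|g_b-g_a\|^2}{2\ell}.$$

With $h_a=f(y_a)-\|g_a\|^2/(2\ell)$ and $y_*=x_*$, this reads $h_a-h_b\le\langle g_a,p_a-p_b\rangle$. Sum around the cycle $*,a_1,\dots,a_n,*$. The increments of $p$ sum to zero, so we may subtract $g_*$ from every gradient and obtain

$$\sum_{j=1}^n\langle g_{a_j}-g_*,\,p_{a_j}-p_{a_{j-1}}\rangle\ge0. \tag{9}$$

Let $\bar Q$ be $Q_T$ without the terms of unanswered requests. The answered requests form a prefix of every chain. Applying (9) to these prefixes shows that $\bar Q\le\lambda\|x_*\|^2$ at the true values of the unknowns.

*Quadratic part.* Consider $Q_k$ before the replies of round $k$ arrive. Its quadratic part is obtained by setting all query points and all received gradients to zero. It acts identically on each coordinate, so we may take $d=1$.

Suppose that $x_*=\xi\ne0$. Write $g_{i,*}=\ell_i\alpha_i\xi$, so that $\sum_i\ell_i\alpha_i=-\mu$. For an outstanding request write $g_a-g_{i,*}=-\ell_i\beta_a\xi$. Every issued request then satisfies

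$$g_a-g_{i,*}=-\ell_iz_a\xi,\qquad p_a-p_{i,*}=(z_a-1)\xi .$$

Hence the quadratic part of (1) equals $(\lambda+H_k)\xi^2$. It is nonnegative by (3), and by continuity this extends to $\xi=0$. Thus $Q_k$ is convex. In the same way, the quadratic part of $\bar Q$ is at least $\lambda'\|x_*\|^2$.

*Invariant.* We claim that $Q_k\ge0$ for all values of its unknowns. This holds for $Q_0$. Suppose it holds for $Q_{k-1}$. Substituting received gradients preserves nonnegativity, and a nonnegative quadratic function attains its minimum, so Step 1 is well defined.

Extend the minimizer by setting $\hat g_a=\hat g_{i,*}$ for each new request. At this point the first factor of each new inner product in (1) vanishes, and so does the second, by (2). The new terms therefore have value zero and gradient zero. The extended point is a stationary point of the convex function $Q_k$, and the value there is nonnegative. This proves the claim.

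*Conclusion.* Setting $g_a=g_{i,*}$ for all unanswered requests turns $Q_T$ into $\bar Q$, so $\bar Q\ge0$. Expanding $\bar Q$ around its minimizer and evaluating at the true unknowns gives

$$\lambda\|x_*\|^2\ge\min\bar Q+\lambda'\|x_*-\hat x\|^2\ge\lambda'\|x_*-\hat x\|^2.\qquad\square$$

### B. A Family of Hard Instances

Take any schedule, a positive probability vector $\nu$, and numbers $\alpha_{i,k},\beta_{i,k}$ satisfying (4). Let $v_1,\dots,v_{T+1}$ be orthogonal vectors with $\|v_k\|^2=\nu_k$, and put $x^\circ=\sum_kv_k$. For each worker and each of its requests with $e_a\le T$, define

$$g_*=\ell\sum_k\alpha_kv_k,\qquad p_*=x^\circ-g_*/\ell,$$

$$u_a=\sum_{k\in a}\beta_kv_k+\sum_{k>e_a}\alpha_kv_k,\qquad g_a=g_*-\ell u_a .$$

Note that $g_a$ involves only $v_1,\dots,v_{e_a}$, while $u_a$ involves only the $v_k$ with $k\ge s_a$. In this construction we order $*$ after all requests and set $u_*=0$.

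**Lemma 2.** *Suppose that each worker has a nonincreasing sequence $D_a$, ending with $D_*=0$, such that*

$$D_a\le\ell\langle u_a,p_*\rangle, \tag{10}$$

$$D_a-D_b\ge\langle u_b-u_a,g_j\rangle\qquad(j\le a<b). \tag{11}$$

*Then $\mathcal E\ge\nu_{T+1}$.*

*Proof.* Choose $B>\|p_*\|$ and give the worker the function

$$f(y)=\min_{\|p\|\le B}\Big\{\max_a\big(\langle g_a,p\rangle+D_a\big)+\frac\ell2\|y-p\|^2\Big\}, \tag{12}$$

where the maximum includes $a=*$. This Moreau envelope is convex and $\ell$-smooth. Its gradient is $\ell(y-p)$, where $p$ is the minimizer in (12).

By (10), the piece $*$ attains the maximum at $p_*$. Hence $\nabla f(x^\circ)=g_*$, and (4) shows that the unit vector $x^\circ$ minimizes $F$.

Now add $\epsilon(T+1-s_a)$ to $D_a$ for every request $a$. This changes $F$ uniformly by $O(\epsilon)$, so strong convexity gives $\|x_*-x^\circ\|=O(\sqrt\epsilon)$. After this change,

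$$D_a-D_b\ge\epsilon+\max\{0,\langle u_b-u_a,g_j\rangle\}\qquad(j\le a<b). \tag{13}$$

Rotate the vectors $v_k$ by a uniformly random orthogonal matrix. In a *truncated run* of a given method, answer request $a$ using only the pieces $j\le a$ in (12). This answer depends on the frame only through $v_1,\dots,v_{e_a}$. Therefore the points issued in round $k$ depend only on $v_1,\dots,v_{k-1}$ and on the method's randomness. Conditionally on these, each later $v_m$ is uniform on a sphere in their orthogonal complement.

For $\eta>0$, let $\mathcal G$ be the event that $|\langle y,v_m\rangle|\le\eta\|y\|$ for every $k$, every point $y$ issued in round $k$, and every $m\ge k$. The number of points is bounded independently of $d$, so $\Pr(\mathcal G)\to1$ as $d\to\infty$.

Consider a point $y$ of request $a$. The minimizer in the truncated problem has the form

$$p=\frac{y-g/\ell}{1+\zeta},\qquad \zeta\ge0,\quad g\in\operatorname{conv}\{g_j:j\le a\}.$$

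In particular, $\|y\|/(1+\zeta)\le B+\|g\|/\ell$. For $b>a$, the value of piece $a$ minus that of piece $b$ at $p$ is

$$D_a-D_b-\frac{\langle u_b-u_a,g\rangle}{1+\zeta}+\frac{\ell\langle u_b-u_a,y\rangle}{1+\zeta}.$$

On $\mathcal G$, this is at least $\epsilon-O(\eta)$ by (13), with a constant independent of $d$ and $y$. For small $\eta$ the omitted pieces are therefore inactive at $p$, and $p$ also solves the full problem. So on $\mathcal G$ the truncated values and gradients are the true ones, and the two runs coincide.

Changing the sign of $v_{T+1}$ preserves the law of the frame, the event $\mathcal G$ and the truncated output. Averaging over this sign gives

$$\mathbb E\big[\|\hat x-x^\circ\|^2\,\mathbf 1_{\mathcal G}\big]\ge\nu_{T+1}\Pr(\mathcal G).$$

Some fixed frame has expected error at least this large. Let $d\to\infty$ and then $\epsilon\to0$. □

### C. Proof of Theorem 1

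Let $V$ be the supremum in the theorem. For a fixed worker, write $E_b=\sum_{k\in b}\nu_k\beta_k(\beta_k-\alpha_k)$.

*Upper bound.* In a serial schedule, a worker has at most one outstanding request in round $k$, and we call its number $\beta_k$. For a chain $J$ starting with $a$, the value of $P_J$ in round $k$ is

$$P_{J,k}=\begin{cases}0,&k<s_a,\\ \beta_k^2-\beta_k,&k\in a,\\ \alpha_k^2-\alpha_k+\beta_k^2-\alpha_k\beta_k,&k\text{ lies in a later request of }J,\\ \alpha_k^2-\alpha_k,&\text{otherwise.}\end{cases} \tag{14}$$

Maximizing over the later requests included in $J$ shows that (5) is equivalent to

$$\sum_k\nu_kP_{J,k}\le0\quad\text{for every chain }J. \tag{15}$$

Each expression in (14) is convex in $(\alpha_k,\beta_k)$. Its product with $\nu_k$ is a perspective function, so it is convex in $(\nu_k,\nu_k\alpha_k,\nu_k\beta_k)$. In these variables, (4) is linear.

The constraints (15) can be satisfied strictly. Take $\alpha_{i,k}=-\mu/\sum_j\ell_j$, $\beta_{i,k}=1/2$ and $\nu_k\propto\epsilon^k$. For small $\epsilon$, the first nonzero term, $-\nu_{s_a}/4$, dominates the sum.

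By Slater's theorem there are multipliers $\ell_i\omega_J\ge0$ such that

$$\nu_{T+1}-\sum_k\nu_kH_k\le V$$

for all positive probability vectors $\nu$ and all $\alpha,\beta$ satisfying (4). Letting $\nu$ tend to the point mass at each $k$ gives (3) with $\lambda=V$ and $\lambda'=1$. By Lemma 1, Algorithm 1 has error at most $V$.

*Lower bound.* Fix a feasible $\nu$ and relax (4) to $\sum_i\ell_i\alpha_{i,k}\le-\mu$. The feasible pairs $(\alpha,\beta)$ form a nonempty closed set. Choose one closest, in Euclidean distance, to the point with all coordinates $1/2$. We prove two properties of this choice.

First, (4) holds with equality. Otherwise it is slack in some round $k$, and some $\alpha_{i,k}$ is negative. Multiply this $\alpha_{i,k}$ by a factor slightly below one. If $\beta_{i,k}<0$, multiply it by the same factor. No expression in (14) increases, and the distance decreases, a contradiction.

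Second, $E_a\ge0$ for every request. Suppose that $E_a<0$, so that $[E_a]_+$ remains zero under small changes. For $k\in a$, moving $\beta_k$ toward $1/2$ then preserves feasibility. So does lowering an $\alpha_k$ that exceeds $1/2$. Minimality forces $\beta_k=1/2$ and $\alpha_k\le1/2$ for all $k\in a$. But then $E_a\ge0$, again a contradiction.

Set $D_a=\ell\sum_{b\ge a}E_b$, which is nonincreasing. Adding $E_a$ to both sides of (5) gives

$$D_a/\ell\le\sum_{k\in a}\nu_k\beta_k(1-\alpha_k)+\sum_{k>e_a}\nu_k\alpha_k(1-\alpha_k)=\langle u_a,p_*\rangle,$$

which is (10). Since the schedule is serial, $\langle u_b-u_a,g_j\rangle$ equals $0$ for $j<a$ and $\ell E_a$ for $j=a$. This gives (11). By Lemma 2, $\mathcal E\ge\nu_{T+1}$, and hence $\mathcal E\ge V$. □

### D. Consecutive Chains

Take an increasing sequence of requests of one worker, renumbered $1,2,\dots$, and numbers $0=A_0<A_1<A_2<\cdots$. Give weight $A_a-A_{a-1}$ to the chain $(a,a+1,\dots)$. This agrees with the definition of $A_a$ in Section III.

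Consider a round $k$ before which some request of the sequence has been answered. Call the last such request *live*. If $k\le T$, call the outstanding requests live as well. For $c>0$, let $t$ be the vector of ratios $t_a=A_a/c$ over the live requests, and define

$$C_{ab}=\min(t_a,t_b),\qquad\Gamma(t)=\tfrac12(\mathbf 1-t)^{\top}(\operatorname{diag}t+C)^{-1}(\mathbf 1-t).$$

**Lemma 3.** *These chains satisfy $\sum_J\omega_JP_J\ge-c\,(\alpha+\Gamma(t))$. If at most two entries of $t$ are below $1$ and at most one is above $1$, then*

$$\Gamma(t)\le\frac12\sum_a\psi\big(\min\{t_a,1/t_a\}\big). \tag{16}$$

*Proof.* Put $w_a=z_a-z_{a+1}$, with $z=0$ beyond the last request. These differences vanish outside the live requests, and they sum to $\alpha$. Summation by parts gives

$$\sum_J\omega_JP_J=\sum_a\big[(A_a-A_{a-1})z_a(z_a-1)+A_{a-1}z_a(z_a-z_{a-1})\big]=\sum_aA_aw_a(z_a-1).$$

Since $z_a=\sum_{b\ge a}w_b$, we obtain

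$$\frac1c\sum_J\omega_JP_J+\alpha=\tfrac12w^\top(\operatorname{diag}t+C)w+(\mathbf 1-t)^\top w\ge-\Gamma(t).$$

To prove (16), note that $C$ is the covariance matrix of a Brownian motion $W$ at the times $t_a$. Hence $C\succeq C'$, where $C'$ is the covariance conditional on $W_1$. With $M=\operatorname{diag}t+C'$,

$$\Gamma(t)\le\max_w\big\{(\mathbf 1-t)^\top w-\tfrac12w^\top Mw\big\}. \tag{17}$$

The diagonal entries of $M$ are $t_a(2-t_a)$ for $t_a\le1$ and $2t_a-1$ for $t_a>1$. The only possible off-diagonal entry is $t_1(1-t_2)$, for two times $t_1<t_2<1$. In that case the corresponding coordinates of the maximizer in (17) are positive multiples of

$$t_2(2-t_2)(1-t_1)-t_1(1-t_2)^2\quad\text{and}\quad t_1(1-t_2).$$

Both are nonnegative, so deleting the off-diagonal entry cannot decrease the maximum. What remains is $\sum_a(1-t_a)^2/(2M_{aa})$, which is the right side of (16). □

For the initial rounds we use the bound

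$$P_J\ge\tfrac12\big(z_{a_n}^2-1\big)\ge-\tfrac12, \tag{18}$$

which follows from $z(z-z')\ge(z^2-z'^2)/2$. Chains that have not started have $P_J=0$.

### E. Proof of Theorem 2

Label requests by their issue rounds and put $r_i=\rho^{\tau_i}$. Equation (6) says that $\sum_i\ell_i\psi(r_i)=\mu$.

*Upper bound.* We may assume $T\ge2\tau_{\max}$, since otherwise $\hat x=0$ suffices. For worker $i$, choose $A_a$ proportional to $\rho^{-2a}$, normalized so that

$$r_i\sum_{k-\tau_i<a\le k}A_a=\rho^{-2k}\qquad(k\ge\tau_i).$$

Apply the construction of Appendix D to each residue class modulo $\tau_i$.

In a round $2\tau_{\max}\le k\le T$, each class has one outstanding request $a$. Its live weights are $r_i^2A_a$ and $A_a$. Use Lemma 3 with $c=r_iA_a$, so that $t=(r_i,1/r_i)$. Summing over classes and workers gives

$$H_k\ge-\rho^{-2k}\sum_i\ell_i\big(\alpha_i+\psi(r_i)\big)=0 .$$

For $k=T+1$ only the entry $r_i$ remains, so $\psi(r_i)$ is replaced by $\psi(r_i)/2$. Thus $H_{T+1}\ge\frac\mu2\rho^{-2T-2}$.

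For $k<2\tau_{\max}$, the chains of worker $i$ that have started have total weight at most $\rho^{-2k}/r_i$. Moreover,

$$\sum_i\frac{\ell_i}{2r_i}\le\sum_i\ell_i\big(1+\psi(r_i)\big)=L .$$

By (18), $H_k\ge-L\rho^{-4\tau_{\max}}$. Lemma 1 applies with $\lambda=L\rho^{-4\tau_{\max}}$ and $\lambda'=\frac\mu2\rho^{-2T}$.

*Lower bound.* Take $\nu_k=(1-\rho^2)\rho^{2k-2}$ for $k\le T$ and $\nu_{T+1}=\rho^{2T}$. Then $\sum_{k\ge a}\nu_k=\rho^{2a-2}$. For a worker with $r=r_i$, put $\theta=1/(r(2-r))$ and choose, in every round,

$$\alpha=-(1-r)^2\theta=-\psi(r),\qquad\beta=r(1-r)\theta .$$

Then (4) holds, $1-\alpha=\theta$, and $\beta-\alpha=(1-r)\theta$. Define

$$D_a=\ell\,\beta(\beta-\alpha)\,\rho^{2a-2}.$$

Condition (10) holds with equality, because

$$\langle u_a,p_*\rangle=\rho^{2a-2}\theta\big[\beta(1-r^2)+\alpha r^2\big]=\rho^{2a-2}\,r(1-r)^2\theta^2=D_a/\ell .$$

For $j\le a<b$, reading $b=*$ as $b=\infty$, we have

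$$\langle u_b-u_a,g_j\rangle=\ell\,\beta(\beta-\alpha)\sum_{a\le k<b,\ k\le e_j}\nu_k\le D_a-D_b .$$

This is (11), and Lemma 2 gives $\mathcal E\ge\rho^{2T}$. □

### F. Proof of Theorem 3

The lower bound follows from Theorem 2 with $K$ delays equal to $1$ and the others equal to $2$.

For the upper bound, write $\rho=\rho_K$ and assume $T\ge3$, since otherwise $\hat x=0$ suffices. By postponing surplus replies, the server can arrange that exactly $N-K$ requests of each round are late. Let $l_k\in\{0,1\}$ indicate whether a given worker is late in round $k$. Choose any late set of size $N-K$ for round $T+1$. Apply Appendix D to all requests of the worker, with

$$A_a=\rho^{-2a-1-l_{a+1}},$$

and use $c=\rho^{-2k}$ in round $k$. These weights increase strictly.

For $3\le k\le T$, the entries of $t$ are:

- $\rho^{-1-l_{k+1}}$, from request $k$;
- $\rho^{1-l_k}$, from request $k-1$;
- $\rho^2$, from request $k-2$, present only when $l_{k-1}=1$.

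The hypothesis of (16) holds. Each of the three indicators equals one for exactly $N-K$ workers, and $\psi(1)=0$. Summing over the workers therefore gives

$$\sum_i\Gamma\le\frac{K\psi(\rho)+(N-K)\psi(\rho^2)}2+\frac{K\psi(\rho)}2+\frac{(N-K)\psi(\rho^2)}2=\frac N{\kappa-1}.$$

Since $\ell_i=(L-\mu)/N$, Lemma 3 yields $H_k\ge0$.

For $k=T+1$, each worker has one entry. It is $\rho^2$ if $l_T=1$, and it is $\rho$ or $1$ otherwise. Thus $\sum_i\ell_i\Gamma\le\mu/2$ and $H_{T+1}\ge\frac\mu2\rho^{-2T-2}$. For $k\le2$, inequality (18) gives $H_k\ge-\frac L2\rho^{-6}$. Lemma 1 now gives the error bound $\kappa\rho^{2T-4}$.

The queries of round $k$ depend only on the past and on the late sets of rounds $k$ and $k+1$. Without announcements, the server maintains one copy of the method for each of the $\binom NK^2$ possibilities. After each round it discards the contradicted copies and branches the others. The copy that matches the actual sequence receives every gradient it needs. □

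### G. Proof of Proposition 1

As above, make exactly $N-K$ requests late in each round. Put $\theta=9q/(8+q)$. For all workers use Appendix D with $A_a=e^{\delta(2a+1+\theta)}$, and use $c=e^{2\delta k}$ in round $k$. These weights do not depend on the schedule.

For $3\le k\le T$, we have $t=\mathbf 1+\delta b+O(\delta^2)$. Here $b=(\theta-1,\theta+1)$ if request $k-1$ was on time, and $b=(\theta-3,\theta-1,\theta+1)$ otherwise. For $n$ live requests,

$$(\operatorname{diag}t+C)^{-1}=I-\frac{\mathbf 1\mathbf 1^\top}{n+1}+O(\delta).$$

The two values of $\Gamma(t)$ are consequently

$$\delta^2\Big(1+\frac{\theta^2}3\Big)+O(\delta^3)\quad\text{and}\quad\delta^2\Big(4+\frac{3(1-\theta)^2}8\Big)+O(\delta^3).$$

Their average, with weights $1-q$ and $q$, is

$$\delta^2\Big(1+3q+\frac{3q(1-q)}{8+q}\Big)+O(\delta^3).$$

Choose $\delta$ so that this average equals $1/\kappa$. Lemma 3 then gives $H_k\ge\frac\mu\kappa e^{2\delta k}$. The same bound holds for $H_{T+1}$, which is the expression for an ordinary round with all $\beta_a=0$. By (18), the first two rounds are covered by a value of $\lambda$ independent of $T$. Lemma 1 gives squared error $O(e^{-2\delta T})$, with $\delta$ as claimed.

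Finally, $9q(1-q)\le1+3q$, so $3q(1-q)/(8+q)\le(1+3q)/24$. Comparison with Corollary 1 gives the factor $\sqrt{25/24}$. □
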